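\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{observation}{Observation}
\newenvironment{pf}{\noindent{\it Proof:}}{\hfill$\Box$\medskip}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfZ}{\mathbf{Z}}

\begin{document}
\title{Private Information Retrieval with Active Eavesdroppers:\\ Optimal Leakage and Asymptotic Capacity}
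\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) of one of $K$ messages from $N$ replicated servers when the eavesdropper is active. She sends her own adaptively chosen queries, up to a given budget at each server, and all of them are answered under the same common randomness. Upload, field size and the amount of common randomness are unrestricted. For every collusion pattern, budget and vector of per-server downloads, we show that the least possible leakage either grows without bound in $K$, or equals an explicit piecewise linear function of the downloads once $K$ passes a threshold set by the budget. As a consequence, the capacity as $K\to\infty$ is given by a finite linear program for all collusion and eavesdropping patterns.

\vspace{0.1in}
Suppose in particular that any $T$ servers may collude, that $m$ answers from each of any $E$ servers must reveal nothing, and that $N\ge E+T$. When $mE\ge T$, the capacity is $1-\frac{E+T}{N}+\frac{T}{mN}$ for every $K\ge\max(m,2)$. When $mE<T$, it tends to $1-\frac TN$ as $K\to\infty$. The asymptotic capacities of PIR with a passive eavesdropper and of PIR from secure storage are the two ends, $m=1$ and $m\to\infty$, of this formula. The scheme is built from finite groups without short coset cycles and from subspace designs.
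\end{abstract}

\section{Introduction}
In private information retrieval (PIR)~\cite{CGKS}, a user fetches one of $K$ messages from $N$ servers and hides from them which one. The capacity is the best ratio of message length to download for long messages. It was found by Sun and Jafar~\cite{SJ}. Three additions to the basic model bear on this paper: colluding servers, eavesdroppers and secure storage.

If any $T$ servers may collude, the capacity is $\big(1+\frac TN+\dots+(\frac TN)^{K-1}\big)^{-1}$~\cite{SJT}, which tends to $1-\frac TN$ as $K\to\infty$. Yao, Liu and Kang~\cite{YLK} extended this result to arbitrary collusion patterns.

An eavesdropper overhears the queries and answers of any $E$ servers and must learn nothing about the messages. For this purpose the servers share a secret random variable $S$. Wang, Sun and Skoglund~\cite{WSS}, whose paper is our starting point, proved that the capacity of this problem (ETPIR) is
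\begin{equation}\label{eq:etpir}
C_{\rm ETPIR}=\begin{cases}\left(1-\frac EN\right)\left(1+\frac{T-E}{N-E}+\dots+\left(\frac{T-E}{N-E}\right)^{K-1}\right)^{-1},&E<T,\\[2pt] 1-\frac EN,&E\ge T.\end{cases}
\end{equation}
The limit of \eqref{eq:etpir} is $1-\frac{\max(E,T)}{N}$. This is also the capacity of the symmetric problem, in which the user may learn only the requested message~\cite{WS}. Cheng, Liu and Kang~\cite{CLK} solved the symmetric problem for arbitrary collusion and eavesdropping patterns.

With secure storage, everything that any $E$ servers hold must be independent of the messages. Jia, Sun and Jafar~\cite{JSJ} showed that the capacity then tends to $1-\frac{E+T}{N}$ when $N>E+T$.

Thus the costs of secrecy and privacy overlap when the adversary sees one answer per server, and add up when she sees everything. The overlap relies on each server answering only once under a given $S$. In both schemes of~\cite{WSS} the noise does not depend on the query, so subtracting two answers of one server removes it. A server may give a second answer because it has been restored from a backup, because it runs as several copies, or because it keeps no record of spent randomness. The conclusion of~\cite{WSS} asks how the interplay between $E$ and $T$ changes with active adversaries and with secure storage. We ask what remains of it when the eavesdropper can query the servers herself.

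The main contribution of this paper is a tight bound on what such an eavesdropper learns (Theorem~\ref{thm:main}). She has a natural attack. She imagines a sequence of retrievals, each agreeing with the previous one on a colluding set, and collects as many of their answers as her budget allows. Privacy guarantees that such sequences exist in every scheme. We construct a scheme, with arbitrarily small download overhead, against which no strategy learns more than this attack is guaranteed to learn when $K$ is large. The result holds for every collusion pattern, and one scheme serves any finite family of budgets for which the guaranteed leakage is bounded in $K$.

If the eavesdropper gets $m$ answers from each of any $E$ servers and $N\ge E+T$, the resulting capacity satisfies
\begin{equation}\label{eq:intro}
\lim_{K\to\infty}C_K=1-\frac1N\max\left\{T,\;E+T-\frac Tm\right\}.
\end{equation}
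When $mE\ge T$, this is the exact capacity for every $K\ge\max(m,2)$. When $mE<T$, we determine only the limit. Asymptotically, therefore, up to $\lfloor T/E\rfloor$ answers per server can be tolerated at no cost in rate, and beyond that point the advantage over secure storage decays as $1/m$. Schemes with a fixed linear decoder lose this advantage entirely at $m=2$ (Remark~\ref{rem:fixed}).

Security against chosen queries is a familiar requirement elsewhere. It appears, with one query per server, in symmetric PIR for dishonest users~\cite{GIKM}, and with a bounded number of probes in zero-knowledge codes~\cite{ISVW}. We know of no earlier capacity result for the present model. Our converse uses the standard coupling of retrievals along colluding sets; compare~\cite{SJL}. The scheme combines three known tools: Otto's acyclic groups~\cite{Otto12,Otto18}, subspace designs~\cite{GX,GK}, and replicated secret sharing~\cite{ISN}. We include proofs of the forms that we need.

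\subsection{Notations}
We write $[a:b]=\{a,\dots,b\}$ and $x^+=\max(x,0)$, with $(x-\infty)^+=0$. For $\calN\subseteq[1:N]$, its complement is $\overline{\calN}$, and $d(\calN)=\sum_{n\in\calN}d_n$. For vectors or matrices of the same shape, $\langle\cdot,\cdot\rangle$ is the sum of the entrywise products. Entropies are in $q$-ary units.

\section{Problem Setup}
There are $K\ge2$ independent messages $W=(W_1,\dots,W_K)$, each uniform on $\Fq^L$. The designer chooses $q$ and $L$. The servers hold $W$ and a finite-valued random variable $S$ independent of $W$. Server $n$ has a finite set of admissible queries, and its answer is a function of the query, $W$ and $S$. To retrieve $W_k$, the user draws queries $Q^{[k]}=(Q_1^{[k]},\dots,Q_N^{[k]})$ independently of $(W,S)$ and receives the answers $A^{[k]}=(A_1^{[k]},\dots,A_N^{[k]})$.

A \emph{collusion pattern} $\calP$ is a family of subsets of $[1:N]$ whose union is $[1:N]$. We require
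\begin{align}
\text{[Privacy]}\quad&\text{the law of $Q_\calT^{[k]}$ does not depend on $k$, for all }\calT\in\calP,\label{eq:privacy}\\
\text{[Correctness]}\quad&H(W_k\mid A^{[k]},Q^{[k]})\le\delta L,\ \text{ for all }k.\label{eq:correct}
\end{align}
The download from Server $n$ is $D_n=H(A_n^{[k]})$. By \eqref{eq:privacy} it does not depend on $k$. Put $\mathbf D=(D_1,\dots,D_N)$.

A \emph{budget} is a vector $\bm\in\{0,1,2,\dots,\infty\}^N$. An eavesdropper with budget $\bm$ sends at most $m_n$ admissible queries to Server $n$. She chooses them adaptively, using coins independent of $(W,S)$, and all are answered with the same $(W,S)$. Her view consists of her coins, queries and answers. Define
\begin{equation}
\text{[Leakage]}\qquad\Lambda(\bm)=\sup I(W;\text{view}),
\end{equation}
where the supremum is over her strategies. She can simulate the user, so an overheard honest query is a special case of a query of her own. If $m_n=\infty$, she reads the whole table of answers of Server $n$. That table is all the server needs to store, so infinite budgets model secure storage.

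A \emph{security requirement} is a finite nonempty set $\calB$ of budgets, with an allowed leakage $\sigma(\bm)\in[0,\infty)$ for each. A vector $\bd\ge0$ is \emph{achievable} if for every $\epsilon>0$ some scheme has $\delta\le\epsilon$, $D_n\le(d_n+\epsilon)L$ for all $n$, and $\Lambda(\bm)\le\sigma(\bm)L$ for all $\bm\in\calB$. Let $\calD_K$ be the set of achievable vectors. The capacity is
\[
C_K=\sup_{\bd\in\calD_K}\frac1{d([1:N])},
\]
where the supremum over an empty set is $0$.

\section{Main Result}
A \emph{route} of order $M\ge1$ is a sequence $\tau=(\calT_2,\dots,\calT_M)$ of members of $\calP$, with repetitions allowed. It describes $M$ retrievals in which the $i$-th repeats the queries of the $(i-1)$-th on $\calT_i$. The number of queries that Server $n$ receives, not counting these repeats, is
\[
c_n(\tau)=1+|\{i\in[2:M]:n\notin\calT_i\}|.
\]
Define
\begin{equation}\label{eq:phi}
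\phi_\tau(\bd,\bm)=M-\sum_{n=1}^N d_n\,\big(c_n(\tau)-m_n\big)^+ .
\end{equation}
Let $\Phi_K(\bd,\bm)$ be the maximum of $\phi_\tau(\bd,\bm)^+$ over routes of order at most $K$, and let $\Phi=\sup_K\Phi_K$. Finally, put
\[
\calX(\bm)=\{n:m_n=\infty\},\qquad M_0(\bm)=1+\sum_{n\notin\calX(\bm)}(m_n-1)^+ .
\]
Lemma~\ref{lem:finite} below shows that $\Phi(\bd,\bm)$ is finite exactly when
\begin{equation}\label{eq:cover}
d\big(\overline{\calX(\bm)\cup\calT}\big)\ge1\quad\text{for all }\calT\in\calP,
\end{equation}
and that it then equals $\Phi_{M_0(\bm)}(\bd,\bm)$.

\begin{theorem}\label{thm:main}
Let $\calP$ be any collusion pattern.
\begin{enumerate}
\item[(i)] Every scheme with $K$ messages satisfies $\Lambda(\bm)/L\ge\Phi_K(\mathbf D/L,\bm)-K\delta$ for every budget $\bm$.
\item[(ii)] Let $\calB$ be a finite nonempty set of budgets, and let $\bd\ge0$ satisfy \eqref{eq:cover} for all $\bm\in\calB$. For every $K\ge2$ and $\epsilon>0$ there is a zero-error linear scheme over a sufficiently large prime field such that
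\[
D_n\le(d_n+\epsilon)L\ \text{ for all }n,\qquad \Lambda(\bm)/L\le\Phi(\bd,\bm)\ \text{ for all }\bm\in\calB.
\]
\item[(iii)] For every security requirement, $\calD_\infty=\bigcap_K\calD_K$ is the polyhedron of vectors $\bd\ge0$ that satisfy, for all $\bm\in\calB$, both \eqref{eq:cover} and
\[
\phi_\tau(\bd,\bm)\le\sigma(\bm)\quad\text{for all routes $\tau$ of order at most }M_0(\bm).
\]
The limit $C_\infty=\lim_{K\to\infty}C_K$ exists and equals $\sup_{\bd\in\calD_\infty}1/d([1:N])$.
\end{enumerate}
\end{theorem}

In the \emph{threshold problem}, any $T$ servers may collude. The eavesdropper reads the tables of any $X\ge0$ servers, queries each of any $E$ other servers $m\ge1$ times, and must learn nothing.

\begin{theorem}\label{thm:threshold}
Let $1\le E,T<N-X$ and $b=\min(E,N-X-T)$. For the threshold problem,
\begin{equation}\label{eq:general}
C_\infty=\frac1N\,\inf_{M\in\{1,2,\dots\}}\left\{N-X-T+\frac{T-E-\min\{(m-1)E,\,(M-1)b\}}{M}\right\}.
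\end{equation}
If $mE\ge T$, then $C_K=C_\infty$ for every $K\ge\max\{2,\,1+(m-1)E/b\}$. In particular, for $N\ge X+E+T$,
\begin{align}
C_K&=1-\frac{X+E+T}{N}+\frac{T}{mN},&&\text{when }mE\ge T\text{ and }K\ge\max(m,2);\label{eq:big}\\
C_\infty&=1-\frac{X+T}{N},&&\text{when }mE<T.\label{eq:small}
\end{align}
\end{theorem}

We record some consequences.

\begin{observation}
If \eqref{eq:cover} holds, parts (i) and (ii) of Theorem~\ref{thm:main} match for every $K\ge\max(2,M_0(\bm))$ as $\epsilon,\delta\to0$. If \eqref{eq:cover} fails, part (i) shows that the least leakage is unbounded in $K$. For example, take the threshold budgets with $X=0$ and $N\ge E+T$, and let $d_n=\frac1{N-T}$. For $K\ge\max(m,2)$, the least leakage is $\frac{(mE-T)^+}{N-T}$ message lengths.
\end{observation}

\begin{observation}
For $m=1$, \eqref{eq:general} equals $1-\frac{X+\max(E,T)}N$. This is the limit of \eqref{eq:etpir} when $X=0$, and for general $X$ it agrees with the classical rate in~\cite{ANVU}. As $m\to\infty$, \eqref{eq:big} tends to the asymptotic capacity with $(X+E)$-secure storage~\cite{JSJ}.
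\end{observation}

\begin{observation}
The boundary $E=T$ in \eqref{eq:etpir} becomes $mE=T$. For $X=0$ and $mE\le T$, the asymptotic capacity is the same as with no eavesdropper. For finite $K$ in this range we have $1-\frac TN\le C_K\le C_{\rm ETPIR}$, and the gap between these bounds is exponentially small in $K$.
\end{observation}

\begin{observation}
For $X=0$, \eqref{eq:big} is also the capacity against a passive eavesdropper who overhears $m$ independent honest retrievals at the same $E$ servers under the same $S$, provided that secrecy is perfect. See Remark~\ref{rem:passive}.
\end{observation}

\begin{observation}
The budget $(1,\dots,1)$ with $\sigma=1$ limits even a dishonest user to $L$ symbols of information, so an honest user learns only the requested message. For this budget, the routes of order two already force $d(\overline\calT)\ge1$ for all $\calT\in\calP$. Hence, if $\calB$ includes this requirement and has no infinite entries, then $\calD_K=\calD_\infty$ whenever $K\ge2$ and $K\ge M_0(\bm)$ for all $\bm\in\calB$. When the other budgets are $0/1$ vectors with $\sigma=0$, we obtain the capacity formula of~\cite{CLK}.
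\end{observation}

\section{Achievability}\label{sec:ach}
This section proves Theorem~\ref{thm:main}(ii). We begin with a lemma that reduces adaptive attacks to linear algebra. Two small cases then introduce the ideas of the general scheme.

Suppose that the answers are affine functions of $W$ and of a uniform noise vector independent of $W$. For a fixed list of queries, call a linear functional of $W$ \emph{exposed} if it equals an affine function of the answers, identically in $W$ and the noise.

\begin{lemma}\label{lem:linear}
If the exposed functionals form a space of dimension at most $\lambda$ for every list within the budget, then $I(W;\text{\rm view})\le\lambda$ for every adaptive strategy within the budget.
\end{lemma}
\begin{pf}
For a fixed list, all values of $W$ consistent with given answers have the same likelihood. They form an affine space whose codimension is the dimension of the exposed space. Now fix the eavesdropper's coins. A transcript that follows her strategy occurs exactly when the queries listed in it have the answers listed in it. So, given any transcript, $W$ is uniform on an affine space of codimension at most $\lambda$.
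\end{pf}

\subsection{Elemental case $N=2$, $T=E=1$, arbitrary $m$}
Let $L=1$, and take $p_k=(1,x_k,\dots,x_k^{m-1})$ for distinct $x_1,\dots,x_K\in\Fq$. Using their common randomness, the servers draw a uniform mask $S_0\in\Fq^m$ and, for each $k$, a vector $V_k\in\Fq^m$ uniform subject to $\langle V_k,p_k\rangle=W_k$. Server 1 accepts the vectors $u\in\Fq^K$ with coordinate sum $0$, and Server 2 those with coordinate sum $1$. Each server answers $S_0+\sum_ju_jV_j$.

\medskip\noindent{\bf Correctness and privacy:} The user sends a uniform admissible $u$ to Server 1, and sends $u$ with its $k$-th coordinate increased by one to Server 2. Each query is uniform on its admissible set. The difference of the answers is $V_k$, which gives $W_k$.

\medskip\noindent{\bf Security:} Suppose that $u^{(1)},\dots,u^{(m)}$ are sent to one server, and that the combination $\sum_i\langle\psi_i,A^{(i)}\rangle$ of the answers is free of noise. Cancelling $S_0$ requires $\sum_i\psi_i=0$, so the $\psi_i$ span at most $m-1$ dimensions. The coefficient $\sum_iu^{(i)}_j\psi_i$ of $V_j$ must be a multiple of $p_j$. Any $m$ or fewer of the $p_j$ are independent, so at most $m-1$ of these coefficients are nonzero. The coefficients also sum to zero, because all the queries have the same coordinate sum. Hence they all vanish, and nothing is exposed.

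\medskip The rate is $\frac1{2m}$, in agreement with \eqref{eq:big}.

\subsection{Outline for $N=3$, $T=2$, $E=1$, $m=2$}
Here Theorem~\ref{thm:threshold} promises rate $1/3$, which leaves almost no room to expand $W_k$ into a longer vector. We use many masks instead of one.

A retrieval is a \emph{session} $\omega$. It gives Server $n$ a \emph{label} $v_n(\omega)$, and each label has its own mask. For each session the servers form a \emph{correction}, equal to the requested message minus a generic combination of the session's three masks. The user fetches this correction by ordinary linear PIR, while each server adds the mask of its label to its answer.

Suppose that any $M$ sessions use at least $M+2$ labels. The eavesdropper touches at most two labels, so any $M$ corrections still contain $M$ untouched masks, and she cannot cancel them. We will arrange this only for $M$ up to a prescribed bound $g$. To defeat combinations of more than $g$ sessions, we give each session a small amount of noise of its own. The next two subsections supply these two ingredients.

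\subsection{Sessions and labels}
\begin{lemma}\label{lem:design}
For every $\calP$, $K\ge2$ and $g\ge1$ there are a finite set $\Omega$, a surjection $\theta:\Omega\to[1:K]$ and maps $v_1,\dots,v_N$ defined on $\Omega$ with the following properties.
\begin{enumerate}
\item[(a)] For each $\calT\in\calP$, the law of $(v_n(\omega))_{n\in\calT}$, with $\omega$ uniform on $\theta^{-1}(k)$, does not depend on $k$.
\item[(b)] For each $F\subseteq\Omega$ with $1\le|F|\le g$, there is a route $\tau$ of order $|F|$ such that $|v_n(F)|\ge c_n(\tau)$ for all $n$.
\end{enumerate}
\end{lemma}

The sessions will be the elements of a finite group, and the labels will be cosets. Let $\Sigma$ be a finite set, and let $\Gamma$ be the group generated by $\Sigma$ subject only to $x^2=1$ for $x\in\Sigma$. For a finite quotient $G$ of $\Gamma$ and $\alpha\subseteq\Sigma$, let $G_\alpha$ be the subgroup generated by the image of $\alpha$. A \emph{coset of type $\alpha$} is a set $zG_\alpha$, with the type recorded as part of the data.

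A \emph{chain} of length $j\ge0$ consists of cosets $B_0,\dots,B_j$ of types $\alpha_0,\dots,\alpha_j$, together with \emph{joints} $J_1,\dots,J_j$. Each joint $J_i\subseteq B_{i-1}\cap B_i$ is a coset of type $\alpha_{i-1}\cap\alpha_i$, and consecutive joints are disjoint. The \emph{width} of the chain is $\max_i|\alpha_i|$.

The next lemma and its method of proof are due to Otto~\cite{Otto12,Otto18}.

\begin{lemma}\label{lem:otto}
Let $h\ge2$, and let $G^0$ be a finite quotient of $\Gamma$. The map $\Gamma\to G^0$ factors through a finite quotient $G$ of $\Gamma$ such that
\begin{enumerate}
\item[(G1)] $G_\alpha\cap G_\beta=G_{\alpha\cap\beta}$ for all $\alpha,\beta\subseteq\Sigma$;
\item[(G2)] $B_0\cap B_j=\emptyset$ for every chain of length $j\in[2:h]$.
\end{enumerate}
\end{lemma}
\begin{pf}
All chains in this proof have length at most $h$. To \emph{unfold} a chain, take disjoint copies of the $B_i$, called blocks, and glue blocks $i-1$ and $i$ along $J_i$. Since consecutive joints are disjoint, each point lies in one block or in two consecutive blocks. Let $x\in\Sigma$ act on a point by right multiplication within a block that contains the point and whose type contains $x$. If there is no such block, let $x$ fix the point. If there are two, then $x$ preserves their joint and the two rules agree. Each $x$ has square equal to the identity, so $\Gamma$ acts on the unfolding.

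Call $G$ \emph{$w$-good} if this action factors through $G$ for every chain of width at most $w$. Every $G$ is $0$-good. If $G$ is $w$-good, then
\begin{equation}\label{eq:inter}
G_\alpha\cap G_\beta=G_{\alpha\cap\beta}\quad\text{whenever }|\alpha|\le w.
\end{equation}
Indeed, let $z\in G_\alpha\cap G_\beta$ act on the one-block chain $G_\alpha$. Written as a word in $\alpha$, it sends $1$ to $z$. Written as a word in $\beta$, it sends $1$ into $G_{\alpha\cap\beta}$.

Suppose that $G$ is $(w-1)$-good. Let $G'$ be the permutation group induced by $\Gamma$ on the disjoint union of $G$, under right multiplication, and the unfoldings of all chains of $G$ of width at most $w$. It is finite and maps onto $G$. We claim that this map is injective on $G'_\beta$ whenever $|\beta|\le w$.

Take a word in $\beta$ that is trivial in $G$, and let $O$ be an orbit of the letters of $\beta$ in one of these unfoldings. We must show that the word fixes $O$ pointwise. If $O$ meets a block whose type contains $\beta$, then $O$ lies in that block and the word acts by right multiplication, hence trivially.

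Otherwise, $\gamma_i=\alpha_i\cap\beta$ has at most $w-1$ elements for every block $i$ that meets $O$. Call the cosets of type $\gamma_i$ in block $i$ its \emph{cells}. Then $O$ is a union of cells, connected through their overlaps. By \eqref{eq:inter}, a cell of $O$ in block $i$ meets the joint with block $i\pm1$ either not at all or in a single coset of type $\gamma_i\cap\gamma_{i\pm1}$. It therefore overlaps at most one cell in each neighbouring block. Thus $O$ consists of one cell from each block in an interval. These cells and their overlaps form a chain of width at most $w-1$, whose unfolding is $O$ with the same action of the letters of $\beta$. Since $G$ is $(w-1)$-good, the word fixes $O$ pointwise. This proves the claim.

By the claim, a chain of $G'$ of width at most $w$ projects, bijectively on each coset, to a chain of $G$ with an isomorphic unfolding. By construction $G'$ acts on that unfolding, so $G'$ is $w$-good. Starting from $G^0$ and iterating, we reach a $|\Sigma|$-good group $G$. Now (G1) is \eqref{eq:inter}.

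For (G2), suppose that $z\in B_0\cap B_j$, and pick $z_i\in J_i$. Choose words in $\alpha_0,\dots,\alpha_j$ that lead successively from $z$ to $z_1,\dots,z_j$ and back to $z$. Their product is trivial in $G$, yet it takes a point of block $0$ to a point of block $j$. These blocks are disjoint when $j\ge2$, a contradiction.
\end{pf}

The next lemma says that every small subset of $G$ has an element that behaves like a leaf of a tree.

\begin{lemma}\label{lem:leaf}
Let $G$ satisfy (G1) and (G2) with $h=g+1$. Let $B$ be a coset of type $\alpha$, and let $J\subseteq B$ be a coset whose type is contained in $\alpha$. If $F\subseteq B$, $|F|\le g$ and $F\not\subseteq J$, then there are $\omega\in F\setminus J$ and $x\in\alpha$ such that
\[
\omega G_{\alpha\setminus\{x\}}\cap(F\cup J)=\{\omega\}.
\]
\end{lemma}
\begin{pf}
We use induction on $|\alpha|$. For $\alpha=\emptyset$ the hypotheses cannot hold. For $\alpha\ne\emptyset$, call the cosets $\omega G_{\alpha\setminus\{x\}}$ with $x\in\alpha$ the \emph{facets at $\omega$}. By (G1), a nonempty intersection of two cosets is a coset whose type is the intersection of their types.

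{\it Case 1: some facet $B_1$ at a point of $F\setminus J$ meets $J$.} Put $B_0=J$ and $J_1=B_0\cap B_1$. Suppose that we have a chain $B_0,\dots,B_i$ in which $B_i$ has type $\alpha\setminus\{x_i\}$ and $F\cap B_i\not\subseteq J_i$. Apply the induction hypothesis to $B_i$, $J_i$ and $F\cap B_i$. It gives $\omega_i\in F\cap B_i$ and $x_{i+1}\in\alpha\setminus\{x_i\}$ such that
\[
J_{i+1}=\omega_iG_{\alpha\setminus\{x_i,x_{i+1}\}}
\]
misses $J_i$ and contains no other point of $F$. Extend the chain by $B_{i+1}=\omega_iG_{\alpha\setminus\{x_{i+1}\}}$. If $F\cap B_{i+1}=\{\omega_i\}$, stop. Otherwise $F\cap B_{i+1}\not\subseteq J_{i+1}$, and we continue.

For $i<j\le g+1$ we have $\omega_i\in B_i$ and $\omega_j\in B_{j+1}$, so $\omega_i\ne\omega_j$ by (G2). The process therefore stops at some $i\le g$. By (G2) again, $B_{i+1}$ misses $B_0=J$. So $\omega_i$ and $x_{i+1}$ are as required.

{\it Case 2: all facets at points of $F'=F\setminus J$ miss $J$.} It suffices to find a facet that contains exactly one point of $F'$. Pick $\omega_0\in F'$ and a facet at $\omega_0$. If it contains no other point of $F'$, we are done. Otherwise Case 1 applies with $F'$ in place of $F$ and $\{\omega_0\}$, of type $\emptyset$, in place of $J$. It gives such a facet.
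\end{pf}

\noindent{\it Proof of Lemma~\ref{lem:design}:}
Let $\Sigma=\calP\times[2:K]$. Let $G^0$ be the symmetric group acting on $[1:K]$ from the right, with $(\calT,k)$ acting as the transposition of $1$ and $k$. Take $G$ from Lemma~\ref{lem:otto} with $h=g+1$, and set
\[
\Omega=G,\qquad\theta(\omega)=1\cdot\omega,\qquad v_n(\omega)=\omega G_{\Sigma_n},\quad\text{where }\Sigma_n=\{(\calT,k)\in\Sigma:n\in\calT\}.
\]
Here $1\cdot\omega$ is the image of the index $1$ under $\omega$.

For (a), consider the subgroup generated by $\{\calT\}\times[2:K]$. The labels $v_n$ with $n\in\calT$ are constant on its left cosets. It acts transitively on $[1:K]$, so $\theta$ takes every value equally often on each such coset. This proves (a).

For (b), use induction on $|F|$. The case $|F|=1$ is immediate. If $|F|\ge2$, apply Lemma~\ref{lem:leaf} with $B=G$, $\alpha=\Sigma$ and $J$ a single point of $F$. We get $\omega\in F$ and $x=(\calT,k)$ with $\omega G_{\Sigma\setminus\{x\}}\cap F=\{\omega\}$. For $n\notin\calT$ we have $x\notin\Sigma_n$, so no other member of $F$ has the label $v_n(\omega)$. Append $\calT$ to a route for $F\setminus\{\omega\}$.\hfill$\Box$

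\subsection{Session noise}
The following subspace design is a simple case of the Wronskian construction of Guruswami and Kopparty~\cite{GK}.

\begin{lemma}\label{lem:wronski}
Let $1\le r<t<q$ with $q$ prime. There are subspaces $\calM_x\subseteq\Fq^t$ of dimension $t-r$, indexed by $x\in\Fq$, such that every subspace of dimension at most $r$ has a nonzero intersection with at most $rt$ of them.
\end{lemma}
\begin{pf}
Identify $\Fq^t$ with the polynomials of degree less than $t$. Let $\calM_x$ consist of those vanishing to order at least $r$ at $x$. A subspace of dimension $j\in[1:r]$ has a basis of monic polynomials with distinct degrees $n_1,\dots,n_j$. The Wronskian of this basis has degree less than $rt$ and leading coefficient $\prod_{i<i'}(n_{i'}-n_i)$, which is nonzero in $\Fq$. If the subspace contains a nonzero member of $\calM_x$, the Wronskian vanishes at $x$.
\end{pf}

\subsection{General parameters}
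Fix $K$, $\calB$, $\bd$ and $\epsilon$ as in Theorem~\ref{thm:main}(ii).

\subsubsection{Structure of the retrieval scheme}
{\bf Parameters:} We make the following choices, in this order.
\begin{enumerate}
\item Choose an integer $\ell>2/\epsilon$ and put $a_n=\lceil\ell d_n\rceil$.
\item Choose an integer $r\ge1$ with $r\ge\sum_{n\notin\calX(\bm)}a_nm_n$ for all $\bm\in\calB$.
\item Choose $t>r$ so large that $a_nt\le(d_n+\epsilon)\ell(t-r)$ for all $n$.
\item Take $\Omega$, $\theta$ and $v_1,\dots,v_N$ from Lemma~\ref{lem:design} with $g=rt$.
\item Choose a prime $q>\max(t,|\Omega|)$, large enough for the next paragraph.
\end{enumerate}
Each message is an $\ell\times(t-r)$ matrix, so $L=\ell(t-r)$. Each answer of Server $n$ is an $a_n\times t$ matrix, so $D_n\le(d_n+\epsilon)L$.

\medskip\noindent{\bf Decoding matrices:} Let $\bfH$ have $\ell$ rows for each session $\omega$, and $a_n$ columns for each pair $(n,v)$ with $v\in v_n(\Omega)$. The block in position $(\omega,(n,v_n(\omega)))$ is an $\ell\times a_n$ matrix $\bfH_{\omega,n}$. We call the entries of these blocks \emph{free}. All other entries are zero.

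Treat the free entries as distinct indeterminates. A minor is then a nonzero polynomial exactly when its rows and columns can be matched along free entries. For large $q$, fix values at which none of these nonzero polynomials vanishes. The rank of every submatrix is then the size of a maximum matching. By the defect form of Hall's theorem, the left kernel of a submatrix has dimension
\begin{equation}\label{eq:hall}
\max_R\big(|R|-|\{\text{its columns with a free entry in some row of }R\}|\big),
\end{equation}
where $R$ ranges over the subsets of its rows.

\medskip\noindent{\bf Common randomness:} Assign to the sessions distinct members $\calM_\omega$ of the family in Lemma~\ref{lem:wronski}. Let the columns of the $t\times(t-r)$ matrix $\bfP_\omega$ be a basis of $\calM_\omega$, and let $\bfP_\omega^-$ be a left inverse of $\bfP_\omega$. The servers share the following independent matrices:
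\begin{itemize}
\item for each pair $(n,v)$, a uniform \emph{mask} $\bfS_{n,v}\in\Fq^{a_n\times t}$;
\item for each session $\omega$, a matrix $\bfZ_\omega\in\Fq^{\ell\times t}$ uniform subject to $\bfZ_\omega\bfP_\omega=\mathbf 0$.
\end{itemize}
They compute
\begin{equation}\label{eq:corr}
\bfV_\omega=W_{\theta(\omega)}\bfP_\omega^-+\bfZ_\omega,\qquad \bfY_\omega=\bfV_\omega-\sum_{n=1}^N\bfH_{\omega,n}\bfS_{n,v_n(\omega)} .
\end{equation}
Stack the corrections $\bfY_\omega$ into an $\ell|\Omega|\times t$ matrix $\bfY$. Let $\mathfrak X=\{\calX(\bm):\bm\in\calB\}$. With further common randomness, split $\bfY$ into shares $\bfY^\calX$, $\calX\in\mathfrak X$, uniform subject to $\sum_\calX\bfY^\calX=\bfY$. If all budgets are finite, the only share is $\bfY^\emptyset=\bfY$.

\medskip\noindent{\bf Answers:} An admissible query to Server $n$ consists of any label $v\in v_n(\Omega)$ and any matrices $\bfU_n^\calX\in\Fq^{a_n\times\ell|\Omega|}$, one for each $\calX\in\mathfrak X$ with $n\notin\calX$. The answer is
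\begin{equation}\label{eq:answer}
A_n=\bfS_{n,v}+\sum_{\calX\in\mathfrak X:\,n\notin\calX}\bfU_n^\calX\bfY^\calX .
\end{equation}

\noindent{\bf Queries:} To retrieve $W_k$, the user draws $\omega$ uniformly from $\theta^{-1}(k)$ and sends the label $v_n(\omega)$ to Server $n$. Let $\mathbf E_\omega$ be the matrix that selects block $\omega$, so that $\mathbf E_\omega\bfY=\bfY_\omega$. Independently for each $\calX\in\mathfrak X$, the user draws $(\bfU_n^\calX)_{n\notin\calX}$ uniformly among the solutions of
\begin{equation}\label{eq:query}
\sum_{n\notin\calX}\bfH_{\omega,n}\bfU_n^\calX=\mathbf E_\omega .
\end{equation}

\subsubsection{Privacy and correctness}
{\bf Privacy:} Let $\calT\in\calP$ and $\calX\in\mathfrak X$. By \eqref{eq:cover}, the matrix $[\bfH_{\omega,n}]_{n\notin\calX\cup\calT}$ has at least $\ell$ columns. All its entries are free, so it has rank $\ell$. Hence every choice of $(\bfU^\calX_n)_{n\in\calT\setminus\calX}$ extends to the same positive number of solutions of \eqref{eq:query}. The matrices sent to $\calT$ are therefore uniform and independent of $\omega$. By Lemma~\ref{lem:design}(a), the law of the labels sent to $\calT$ does not depend on $k$. This proves \eqref{eq:privacy}.

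\medskip\noindent{\bf Correctness:} By \eqref{eq:corr}--\eqref{eq:query},
\[
\sum_n\bfH_{\omega,n}A_n=\sum_n\bfH_{\omega,n}\bfS_{n,v_n(\omega)}+\sum_{\calX}\mathbf E_\omega\bfY^\calX=\bfV_\omega .
\]
The user computes $\bfV_\omega\bfP_\omega=W_k$, with zero error.

\subsubsection{Leakage}
Fix $\bm\in\calB$ and put $\calX=\calX(\bm)$. Give the eavesdropper all shares other than $\bfY^\calX$, and all masks of the servers in $\calX$. This information is independent of the collection formed by $W$, the $\bfZ_\omega$ and the remaining masks. We condition on its value and regard the $\bfZ_\omega$ and the remaining masks as the noise. By \eqref{eq:answer}, she now knows every answer of every server in $\calX$. An answer of a server $n\notin\calX$ equals $\bfS_{n,v}+\bfU_n^\calX\bfY$ plus a known constant.

Fix a list of queries within the budget to the servers outside $\calX$. By Lemma~\ref{lem:linear}, it suffices to show that the exposed space has dimension at most $L\,\Phi(\bd,\bm)$.

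Call a pair $(n,v)$ \emph{touched} if $n\in\calX$, or if some query to Server $n$ carries the label $v$. At most $m_n$ labels of Server $n$ are touched. Up to known constants, the stacked answers form a matrix
\[
\mathbf A=\bfS'+\sum_\omega\bfU_\omega\bfY_\omega
\]
with at most $r$ rows and with $t$ columns. Here $\bfS'$ is a stack of touched masks, and the matrices $\bfU_\omega$ are determined by the queries. For a matrix $\Psi$ of the same shape as $\mathbf A$, put $\bfC_\omega=\bfU_\omega^{\mathsf T}\Psi\in\Fq^{\ell\times t}$. Then
\begin{equation}\label{eq:functional}
\langle\Psi,\mathbf A\rangle=\langle\Psi,\bfS'\rangle+\sum_\omega\big\langle\bfC_\omega,\,W_{\theta(\omega)}\bfP^-_\omega+\bfZ_\omega\big\rangle-\sum_{\omega,n}\big\langle\bfH_{\omega,n}^{\mathsf T}\bfC_\omega,\,\bfS_{n,v_n(\omega)}\big\rangle .
\end{equation}
Let $\mathcal L$ be the space of those $\Psi$ for which \eqref{eq:functional} does not depend on the noise. For $\Psi\in\mathcal L$, cancellation of the $\bfZ_\omega$ and of the untouched masks gives
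\begin{align}
&\text{every row of $\bfC_\omega$ lies in $\calM_\omega$, for every }\omega,\label{eq:rows}\\
&\sum_{\omega:\,v_n(\omega)=v}\bfH_{\omega,n}^{\mathsf T}\bfC_\omega=\mathbf 0\quad\text{for every untouched }(n,v).\label{eq:cols}
\end{align}
The functional of $W$ that $\Psi$ exposes is determined by $(\bfC_\omega)_\omega$. So it suffices to bound the dimension of the space $\mathcal C$ of these tuples, as $\Psi$ ranges over $\mathcal L$.

\medskip\noindent{\it Step 1: few sessions take part.} Let $F$ be the set of $\omega$ such that $\bfC_\omega\ne\mathbf 0$ for some $\Psi\in\mathcal L$. Since $q>|\Omega|$, the space $\mathcal L$ is not a union of $|F|$ proper subspaces. Hence a single $\Psi\in\mathcal L$ has $\bfC_\omega\ne\mathbf 0$ for all $\omega\in F$. The rows of every $\bfC_\omega$ lie in the row space of this $\Psi$, which has dimension at most $r$. By \eqref{eq:rows} and Lemma~\ref{lem:wronski}, $|F|\le rt=g$.

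\medskip\noindent{\it Step 2: these sessions have many untouched masks.} Consider the submatrix of $\bfH$ formed by the rows of $F$ and the untouched columns. Let $\kappa$ be the dimension of its left kernel. The rows of one session have their free entries in the same columns, so the maximum in \eqref{eq:hall} is attained by all the rows of some $F'\subseteq F$. If $F'$ is empty, then $\kappa=0$. Otherwise Lemma~\ref{lem:design}(b) gives a route $\tau$ of order $|F'|$ such that $F'$ uses at least $(c_n(\tau)-m_n)^+$ untouched labels at Server $n$. Since $a_n\ge\ell d_n$,
\[
\kappa\le\ell|F'|-\sum_na_n\big(c_n(\tau)-m_n\big)^+\le\ell\,\phi_\tau(\bd,\bm).
\]
In both cases $\kappa\le\ell\,\Phi(\bd,\bm)$.

\medskip\noindent{\it Step 3: counting dimensions.} Stack $(\bfC_\omega)_{\omega\in F}$ into one matrix. By \eqref{eq:cols}, each of its columns lies in the kernel from Step 2. Choose $\kappa$ coordinates that determine the vectors of this kernel. The corresponding $\kappa$ rows determine the whole matrix. By \eqref{eq:rows}, each of these rows lies in a fixed space of dimension $t-r$. Therefore
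\[
\dim\mathcal C\le\kappa(t-r)\le L\,\Phi(\bd,\bm).
\]
This proves Theorem~\ref{thm:main}(ii).

\begin{remark}
The same query can be applied to many blocks of the messages, with independent common randomness for each block. This multiplies $L$, the download and the dimension of the exposed space by the same factor. The upload thus becomes negligible for long messages.
\end{remark}

\section{Converse}\label{sec:converse}
We prove Theorem~\ref{thm:main}(i). Fix a scheme, a budget $\bm$, and a route $\tau$ of order $M\le K$. The eavesdropper privately draws $Q^{(1)}$ with the law of $Q^{[1]}$. For $i=2,\dots,M$, she draws $Q^{(i)}$ from the law of $Q^{[i]}$ conditioned on agreeing with $Q^{(i-1)}$ on $\calT_i$. By \eqref{eq:privacy} and induction, this is well defined and $Q^{(i)}$ has the law of $Q^{[i]}$. The collection $\mathbf Q=(Q^{(1)},\dots,Q^{(M)})$ is independent of $(W,S)$.

At Server $n$, every query in $\mathbf Q$ equals one of the $c_n(\tau)$ queries $Q_n^{(i)}$ with $i=1$ or $n\notin\calT_i$. She submits the first $\min(c_n(\tau),m_n)$ of these. Let $A'$ be the answers that she receives from all servers, and let $A''$ be the answers to the remaining queries on these lists. Together, $A'$ and $A''$ include all answers of all $M$ retrievals. By \eqref{eq:correct},
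\begin{align}
ML-M\delta L&\le I(W_1,\dots,W_M;A',A''\mid\mathbf Q)\nonumber\\
&\le I(W;A'\mid\mathbf Q)+H(A'')\label{eq:conv}\\
&\le\Lambda(\bm)+\sum_n\big(c_n(\tau)-m_n\big)^+D_n .\nonumber
\end{align}
Dividing by $L$ gives $\Lambda(\bm)/L\ge\phi_\tau(\mathbf D/L,\bm)-K\delta$. Maximizing over $\tau$ and using $\Lambda(\bm)\ge0$ completes the proof.

In the next two remarks we consider the threshold problem with $X=0$ and $N\ge E+T$. Let $\calE$ and $\calT$ be disjoint sets of sizes $E$ and $T$.

\begin{remark}\label{rem:passive}
Suppose only that $m\le K$ independent honest retrievals of $W_1,\dots,W_m$, overheard on $\calE$, reveal exactly nothing. Then the overheard answers are independent of $W$ for every list of overheard queries that has positive probability. The route $(\calT,\dots,\calT)$ of order $m$ produces only such lists on $\calE$, so $I(W;A'\mid\mathbf Q)=0$ in \eqref{eq:conv}. Averaging over $\calE$ and $\calT$ and letting $\delta\to0$ bounds the rate by \eqref{eq:big}. Perfect secrecy matters in this passive version, since a long random identifier in the query could select fresh noise with high probability. An active eavesdropper would simply repeat the identifier.
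\end{remark}

\begin{remark}\label{rem:fixed}
Suppose that the answers are vectors of fixed lengths and that $W_k=\sum_n\mathbf G_nA_n^{[k]}$, where the $\mathbf G_n$ depend neither on $k$ nor on the queries. The route $(\calT)$ gives
\[
W_1-W_2=\sum_{n\notin\calT}\mathbf G_n\big(A_n^{(1)}-A_n^{(2)}\big).
\]
If $m\ge2$, the terms with $n\in\calE$ are jointly independent of $W$. The answers outside $\calE\cup\calT$ must then have total length at least $L$. After averaging, the ratio of $L$ to the total answer length is at most $1-\frac{E+T}N$. This is why the decoder in Section~\ref{sec:ach} depends on the session.
\end{remark}

\section{Evaluation of the Capacity}
\begin{lemma}\label{lem:finite}
If \eqref{eq:cover} fails, then $\Phi(\bd,\bm)=\infty$. If it holds, then $\Phi(\bd,\bm)=\Phi_{M_0(\bm)}(\bd,\bm)$.
\end{lemma}
\begin{pf}
Write $\calX=\calX(\bm)$. The route $\tau=(\calT,\dots,\calT)$ of order $M$ has
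\[
\phi_\tau\ge M-d([1:N])-(M-1)\,d(\overline{\calX\cup\calT}).
\]
This is unbounded in $M$ if $\calT$ violates \eqref{eq:cover}.

Now assume \eqref{eq:cover}, and let $\tau$ have order $M>M_0(\bm)$. For each $n\notin\calX$ with $c_n(\tau)\le m_n$, mark the indices $i$ with $n\notin\calT_i$. At most $M_0(\bm)-1$ indices are marked, so some $i\in[2:M]$ is unmarked. Every $n\notin\calX\cup\calT_i$ then has $c_n(\tau)>m_n$. Deleting $\calT_i$ lowers $M$ by one and lowers the sum in \eqref{eq:phi} by $d(\overline{\calX\cup\calT_i})\ge1$. So $\phi_\tau$ does not decrease. Repeat until the order is $M_0(\bm)$.
\end{pf}

\subsection{The proof of Theorem~\ref{thm:main}(iii)}
Parts (i) and (ii), together with Lemma~\ref{lem:finite} and the continuity of $\Phi_K$ in $\bd$, give
\begin{equation}\label{eq:sandwich}
\{\bd:\Phi(\bd,\bm)\le\sigma(\bm)\ \forall\bm\in\calB\}\ \subseteq\ \calD_K\ \subseteq\ \{\bd:\Phi_K(\bd,\bm)\le\sigma(\bm)\ \forall\bm\in\calB\}.
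\end{equation}
The sets on the right are closed and decrease to the set on the left. That set is therefore $\calD_\infty$, and by Lemma~\ref{lem:finite} it is the stated polyhedron. In particular $C_K\ge\sup_{\calD_\infty}1/d([1:N])$ for every $K$.

Conversely, suppose that $C_K>R>0$ for infinitely many $K$. Then every set on the right of \eqref{eq:sandwich} meets the compact set $\{\bd\ge0:d([1:N])\le1/R\}$. So does their intersection $\calD_\infty$. This proves the formula for the limit.

\subsection{The proof of Theorem~\ref{thm:threshold}}
Both bounds in \eqref{eq:sandwich} are convex and invariant under permutations of the servers. To minimize the total download over either, we may therefore take all $d_n$ equal to one number $d$. The constraints of order $M$ then read $M\le d\,u_M$, where
\[
u_M=\min_{\tau\text{ of order }M}\ \sum_{n\notin\calX}\big(c_n(\tau)-m_n\big)^+ .
\]
Here $\calX$ is the set of fully read servers. Let $\calE$ be the set of queried servers.

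The sum is nondecreasing in each $c_n$, so we may assume that every $\calT_i$ avoids $\calX$. Then $\sum_{n\notin\calX}c_n=M(N-X-T)+T$. From this we subtract
\[
\sum_{n\in\calE}\min(c_n,m)\le E+\min\{(m-1)E,\,(M-1)b\}.
\]
The inequality holds because each $\calT_i$ omits at most $b$ members of $\calE$. It is an equality when each $\calT_i$ omits exactly $b$ members, taken in cyclic order, since the numbers $c_n$ with $n\in\calE$ then differ by at most one. Thus $u_M/M$ is the expression in braces in \eqref{eq:general}, and
\[
\frac1N\inf_{M\ge1}\frac{u_M}M\ \le\ C_K\ \le\ \frac1N\min_{M\le K}\frac{u_M}M .
\]
This proves \eqref{eq:general}.

For $M\ge1+(m-1)E/b$ we have
\[
\frac{u_M}{M}=N-X-T+\frac{T-mE}{M}.
\]
If $mE\ge T$, this is nondecreasing in $M$, so the two bounds on $C_K$ coincide once $K\ge1+(m-1)E/b$.

Finally, let $N\ge X+E+T$, so that $b=E$. For $M\le m$ we have $u_M/M=N-X-E-T+T/M$, which decreases in $M$. If $mE\ge T$, the infimum is therefore attained at $M=m$, which gives \eqref{eq:big}. If $mE<T$, it is approached as $M\to\infty$, which gives \eqref{eq:small}.

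\section{Conclusions}
We have determined the least leakage to an eavesdropper who can query the servers, whenever that leakage stays bounded in $K$ and $K\ge\max(2,M_0(\bm))$. It is exactly what retrievals overlapping on colluding sets force a scheme to reveal. This yields the asymptotic capacity for all collusion patterns and all finite families of budgets. For thresholds with $N\ge E+T$, it places passive eavesdropping and secure storage on the single curve \eqref{eq:intro}.

Two questions remain open. The first is the capacity at finite $K$ outside the ranges settled here, in particular for $m\ge2$ and $mE<T$, where one would like an analogue of the geometric sum in \eqref{eq:etpir}. The second is efficiency. The groups of Lemma~\ref{lem:otto} are extremely large, and so are the upload and the common randomness of the general scheme. The two-server scheme is small, and it would be useful to know which other parameters admit schemes of size polynomial in $K$ and $m$.

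\end{document}
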